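# Adversarial Black-Box Optimisation at Noise-Free Rates via Parallel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimisation of a smooth function on $[0,1]^d$ that an adversary replaces in every round. The learner evaluates $M$ points in parallel, sees only those values, and earns the largest. For Hölder or Matérn smoothness $\nu\le d$, one evaluation per round forces regret of order $T^{(\nu+d)/(2\nu+d)}$, up to logarithms. We prove that with two evaluations the minimax regret is $T^{1-\nu/d}$ up to logarithms, and that it is polylogarithmic when $\nu\ge d$. These are the rates for optimising a single fixed function without noise. We also obtain matching bounds for many workers and for a comparator that moves. One algorithm attains all of the upper bounds, with high probability and against adaptive adversaries, without knowing the smoothness, the norm, or the number of moves.

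## 1 Introduction

The objective in a black-box problem rarely stays fixed. The quality of a solver configuration depends on the instance, and the quality of a hyperparameter depends on the data set. Adversarial bandit models allow for this by letting the function change arbitrarily between rounds. The generality is expensive. For a fixed Lipschitz function on an interval, exact evaluations give at most logarithmic regret, whereas a changing function forces regret of order $T^{2/3}$ [15].

In many such tasks one can run a few candidates side by side and keep the best outcome. Bhaskara et al. [5] showed that this can make regret independent of the horizon. Their adversarial results concern linear or convex functions that are revealed in full after each round, and their bandit results concern finitely many stochastic arms. This leaves open the case that arises in global optimisation, where the functions are adversarial, non-concave, and observed only where they are evaluated.

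We determine the minimax regret in this case, up to logarithmic factors. Our **main contributions** are the following.

1. An algorithm for $M\ge2$ workers with regret $\tilde O(T(MT)^{-\nu/d}+1)$ on every sequence of functions of smoothness $\nu\le d$.
2. Lower bounds showing that $T(MT)^{-\nu/d}$ is necessary even when the function never changes, and that a single worker is polynomially worse against an adversary.
3. An extension to comparators that switch. The same run of the algorithm adapts to the smoothness and to the number of switches.

### Related Work

Bandits with one evaluation per round have been studied for Hölder functions [15, 16] and for adversarial functions in a reproducing kernel Hilbert space (RKHS) [8, 22]. For Matérn kernels, a fixed function with Gaussian noise already forces regret $T^{(\nu+d)/(2\nu+d)}$ [21]. Vakili [24] conjectured the rate $T^{1-\nu/d}$ for a fixed function without noise, and it has since been attained [12, 20].

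Following [5], work on probes has considered limited budgets, noisy answers, and queries that reveal the best action [4, 10, 19]. A separate literature gives the learner a second observation without letting it keep the better value [1, 18, 23]. There the full-information lower bound $\sqrt T$ still applies. Our results differ from this work in three respects.

1. **Nonparametric functions:** The probing results above concern finite action sets or convex problems. We assume only smoothness.
2. **Faster rates:** Approximating the functions with $N$ parameters costs $TN^{-\nu/d}$. Even regret linear in $N$ for the approximating problem would give only $T^{d/(d+\nu)}$, which is polynomial for every $\nu$.
3. **Adaptivity:** With one noisy evaluation, no algorithm has optimal cumulative regret for all smoothness levels [17]. Ours has no smoothness parameter.

We borrow several techniques. Filling a batch with independent draws from a distribution over the maximiser is the device of parallel Thompson sampling [14]. That the better of two draws can pay for the cost of learning is the central observation of [5]. We use differences against a reference action [23], optimistic estimates [2], fixed share [11], barycentric spanners [3], and multiple resolutions, as in algorithmic chaining [7]. Lemma 7 rests on the near-additivity of $u\log|u|$, familiar from Kalton and Peck [13]. Lemma 8 uses a weighted analogue of convex layers [9]. The new step is an estimator, built from these two lemmas, that locates large differences coarsely and small differences finely at any order of smoothness.

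## 2 Preliminaries

Let $\mathcal X=[0,1]^d$ and $T\ge2$. In round $t$, an adversary who knows the past chooses $f_t:\mathcal X\to[0,1]$. The learner then chooses $x_{t,1},\dots,x_{t,M}$ simultaneously, without seeing $f_t$, and observes the $M$ values $f_t(x_{t,i})$. For $1\le S\le T$, the regret is

$$
R_T(S)=\sup_{z_1,\dots,z_T}\ \sum_{t=1}^T\Big(f_t(z_t)-\max_{i\le M}f_t(x_{t,i})\Big),
$$

where the supremum is over sequences in $\mathcal X$ with at most $S$ constant segments. The usual regret against a fixed point is $R_T(1)$.

**Smoothness:** For $0<\nu\le d$, call $f$ *$(\nu,B)$-smooth* if, on every axis-parallel cube of side $w$ in $\mathcal X$, it is uniformly within $Bw^\nu$ of a polynomial of total degree at most $d$.

By Taylor's theorem, a Hölder ball of any order $\nu>0$ consists of $(\min\{\nu,d\},B)$-smooth functions for some $B$. The same holds for the unit ball of the Matérn RKHS with parameter $\nu$. The unit ball for the squared exponential (SE) kernel is $(d,B)$-smooth. See Lemma 5.

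**Notation:** We write $\langle q,h\rangle=\sum_xq(x)h(x)$ and $u_+=\max\{u,0\}$. The symbols $\lesssim,\gtrsim$ hide constants depending only on $d$, and on the kernel when one is present.

## 3 Parallel Sampling for Adversarial Black-Box Optimisation

Let $M\ge2$, let $n$ be the least power of two with $n\ge MT$, and let $G=\{0,n^{-2},2n^{-2},\dots,1\}^d$. The algorithm plays on $G$. Let $\phi(x)\in\mathbb R^m$ list the monomials of degree at most $d$, so that $m=\binom{2d}{d}$. Set

$$
\delta=\frac1{36},\qquad \kappa=\frac{\delta}{140m},\qquad \rho=e^{(m+1)^2/\kappa},\qquad \sigma_j=\rho^{-j}\quad(j\in\mathbb Z).
$$

**Two draws from one distribution:** Draw $a$ and $b$ independently from $q$, and put $h=f-f(a)$. By symmetry, $\mathbb E\,h(b)=0$, while keeping the better point gains $\mathbb E\,h(b)_+=\frac12\mathbb E\langle q,|h|\rangle$. We can therefore afford any estimation error whose $q$-average is a small multiple of $\langle q,|h|\rangle$.

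**Splitting by magnitude:** Define $\psi_j(0)=0$ and

$$
\psi_j(u)=u\,\big(1-\big|\log_\rho|u|+j\big|\big)_+,\qquad
\chi_j(u)=\min\{|u|,\sigma_{j-2}\}\,\mathbf 1\{|u|\ge\sigma_{j+2}\}.
$$

The function $\psi_j$ extracts the part of $u$ of magnitude about $\sigma_j$. We estimate $\psi_j(h)$ on a partition with about $2^k/\sigma_j$ cells, where $k$ is a tuning parameter. Importance weighting multiplies the range of an estimate by the number of cells, so every magnitude has range about $2^k$.

The obstacle is that $\psi_j(h)$ is much less smooth than $h$. However, $\psi_j(u)/u$ varies slowly in $\log|u|$. Consequently, an interpolation formula for $h$ remains valid for $\psi_j(h)$, with an error of at most $\kappa\chi_j(h(b))$ for each node $b$.

**Choosing nodes by peeling:** This error is affordable only if the nodes are distributed roughly like $q$. To arrange that, consider the grid points of one cell, with masses $q(x)>0$.

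Choose a barycentric spanner of the points with mass remaining. This is a set of at most $m$ of them such that every remaining $\phi(x)$ is a combination of their feature vectors with coefficients in $[-1,1]$. Remove mass at unit rate from each spanner point. When one is exhausted, choose a new spanner, and continue until no mass remains.

Let $E(s)$ be the spanner at time $s$, and let $\tau(x)$ be the time at which $x$ is exhausted. For $s<\tau(x)$, write $\phi(x)=\sum_{b\in E(s)}c_s(x,b)\phi(b)$, with $c_s(x,b)=0$ outside $E(s)$. Peeling returns

$$
c(x,b)=\frac{2}{\tau(x)}\int_{\tau(x)/2}^{\tau(x)}c_s(x,b)\,ds,\qquad
W(x,b)=\frac{2}{\tau(x)}\int_{\tau(x)/2}^{\tau(x)}\mathbf 1\{b\in E(s)\}\,ds. \tag{1}
$$

Both are zero when $x$ and $b$ belong to different cells.

**The update:** We run $K=1+\log_2n$ learners, indexed by $k=0,\dots,K-1$, and a master that weights them. All use the same rule. Suppose that workers $2,\dots,M$ sample from $p$. Given a distribution $\omega$ on a finite set $I$, a function $g:I\times G\to\mathbb R$, and $D>0$, the operation $\mathrm{Update}(\omega,g,D)$ computes

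$$
\hat U(i)=\frac1{M-1}\sum_{r=2}^M\frac{g(i,x_{t,r})}{p(x_{t,r})},\qquad
\eta=\kappa\min\Big\{\frac{M-1}{2D},\frac1{36m}\Big\},
$$

$$
\omega(i)\leftarrow\Big(1-\frac1n\Big)\frac{\omega(i)e^{\eta\hat U(i)}}{\langle\omega,e^{\eta\hat U}\rangle}+\frac1{n|I|}. \tag{2}
$$

Put $J=\lfloor\log_\rho n\rfloor$ and $D_k=12\cdot2^{d+k}\rho^2mK(J+1)\log(2n|G|)$.

> **Algorithm 1**
>
> Start with uniform distributions $q_0,\dots,q_{K-1}$ on $G$ and $\mu$ on $\{0,\dots,K-1\}$. For $t=1,\dots,T$:
>
> 1. For each $k$ and $0\le j\le J$, divide $\mathcal X$ into $\lceil(2^k/\sigma_j)^{1/d}\rceil^d$ equal cubes. Assign each grid point to one cube containing it. Peel each cell under $q_k$ to obtain $c_{kj},W_{kj}$.
> 2. Form the distributions $\xi_k(b)\propto\sum_{j=0}^J\sigma_j\max_xW_{kj}(x,b)$ and
> $$q=\sum_k\mu(k)q_k,\qquad p=\frac q3+\frac1{3K}\sum_k(q_k+\xi_k).$$
> 3. Independently draw $x_{t,1}\sim q$ and $x_{t,2},\dots,x_{t,M}\sim p$, and evaluate them.
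> 4. With $h=f_t-f_t(x_{t,1})$, define
> $$g_k(x,b)=\sum_{j=0}^J\Big[c_{kj}(x,b)\psi_j(h(b))+2\kappa W_{kj}(x,b)\chi_j(h(b))\Big],$$
> $$g_\star(k,b)=q_k(b)\big(h(b)+2\delta|h(b)|\big).$$
> 5. Apply $\mathrm{Update}(\mu,g_\star,6K)$, and $\mathrm{Update}(q_k,g_k,D_k)$ for every $k$.

The updates need $h$ only at the evaluated points. For fixed $d$, the number of arithmetic operations is polynomial in $MT$.

### 3.1 Theoretical Results

We first state the results with logarithmic factors suppressed. Appendices A and B give the exact statements and their proofs.

**Theorem 1 (Upper bound, Informal).** *Let $M\ge2$. If every $f_t$ is $(\nu,B)$-smooth with $B\ge1$, then with high probability Algorithm 1 satisfies, for all $S$,*

$$
R_T(S)=\tilde O\Big(BT\Big(\frac S{MT}\Big)^{\nu/d}+S\Big).
$$

The factor $(S/MT)^{\nu/d}$ is the accuracy that $MT/S$ exact evaluations of one fixed function can provide. The next result shows that it cannot be improved, and that the second worker is essential.

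**Theorem 2 (Lower bounds, Informal).** *For every $M$ and every algorithm, some sequence of $(\nu,1)$-smooth functions forces $\mathbb E R_T(S)\gtrsim T(S/MT)^{\nu/d}$. When $S=1$, the sequence can be constant. When $M=1$, some sequence forces $\mathbb E R_T(1)=\tilde\Omega(T^{(\nu+d)/(2\nu+d)})$.*

For fixed $B$, the first lower bound matches Theorem 1 up to logarithms for any constant $M\ge2$. It also matches whenever $2\le M\le(T/S)^{d/\nu-1}$.

**Corollary 3 (Kernel bandits).** *With two workers, the minimax expected regret $R_T(1)$ over the unit ball of a Matérn RKHS is $\tilde\Theta(T^{1-\nu/d})$ for $\nu\le d$. It is $O(\log^4T)$ for $\nu\ge d$ and for the SE kernel.*

| Function class | One worker, lower bound | Two workers, minimax |
|---|---|---|
| Smoothness $\nu\le d$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{1-\nu/d}$ |
| Lipschitz, $d=1$ | $T^{2/3}$ | $1$ |
| Lipschitz, $d=2$ | $T^{3/4}$ | $T^{1/2}$ |
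| Matérn $5/2$, $d=3$ | $T^{11/16}$ | $T^{1/6}$ |

*Table 1: Adversarial regret against a fixed point, up to logarithmic factors.*

## 4 Conclusion

When the learner can keep the better of two parallel evaluations, an adversarial sequence of smooth functions has the same regret exponent as one fixed noise-free function. Attaining this exponent requires no knowledge of the smoothness.

Three questions remain. We have not determined the right logarithmic factors. Our constants are very large, and doubly exponential in $d$, so the algorithm establishes a rate and is not a practical method. Finally, the additive term $S$ may be loose when the number of workers exceeds $(T/S)^{d/\nu-1}$.

# Appendix

## A Theoretical Analysis of Algorithm 1

### A.1 Some Relevant Results on Approximation

We include short proofs of two standard facts.

**Lemma 4 (Barycentric spanners [3]).** *Every nonempty finite set of nonzero vectors in $\mathbb R^m$ has a subset of between $1$ and $m$ vectors that represents each member with coefficients in $[-1,1]$.*

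*Proof.* Among bases of the span drawn from the set, choose one with the largest absolute determinant. By Cramer's rule, each coefficient is a ratio of determinants with absolute value at most one. ∎

**Lemma 5 (Smoothness of kernel classes).** *Suppose a stationary kernel has spectral density $\Phi(y)\le C(1+|y|)^{-2\nu-d}$, with $0<\nu\le d$. Then its unit RKHS ball is $(\nu,B)$-smooth, with $B$ depending only on $C,\nu,d$.*

*Proof.* A function in the ball has the form $f(x)=\int e^{iy\cdot x}F(y)\Phi(y)^{1/2}dy$ with $\|F\|_2\le1$. Take a cube of side $w$ with corner $z$. Replace the factor $e^{iy\cdot(x-z)}$ by its Taylor polynomial of degree $d$ when $|y|\le1/w$, and by zero otherwise. The real part of the resulting integral is a polynomial $P$ of degree at most $d$. On the cube, Cauchy–Schwarz gives

$$
|f(x)-P(x)|^2\lesssim\int\min\{1,(w|y|)^{2d+2}\}\,|y|^{-2\nu-d}dy\lesssim w^{2\nu}.
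$$

The integral converges because $0<\nu<d+1$. ∎

The hypothesis holds for every Matérn kernel with parameter at least $\nu$, and for the SE kernel.

### A.2 Notation and Set-up

We attach a subscript $t$ to the quantities of round $t$ when needed. Always $|h_t|\le1$. We repeatedly use $e^z\le1+z+z^2$ for $|z|\le1$.

The function $\psi_j$ vanishes unless $\sigma_{j+1}<|u|<\sigma_{j-1}$. Therefore

$$
|\psi_j|\le\sigma_{j-1},\qquad |\psi_j|\le\chi_j\le\rho^2\sigma_j,\qquad \sum_j\chi_j(u)\le7|u|. \tag{3}
$$

For the last bound, at most five indices satisfy $\sigma_{j+2}\le|u|\le\sigma_{j-2}$. The indices with $\sigma_{j-2}<|u|$ contribute a geometric sum of at most $2|u|$.

For $j_0\ge0$, the sum $\sum_{j=0}^{j_0}\psi_j(u)/u$ lies in $[0,1]$, and equals one when $\sigma_{j_0}\le|u|\le1$. Hence

$$
\Big|u-\sum_{j=0}^{j_0}\psi_j(u)\Big|\le\sigma_{j_0}\qquad(|u|\le1). \tag{4}
$$

Finally, define

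$$
U_k(x)=\sum_bg_k(x,b),\qquad A_k(x)=\sum_{j=0}^J\sum_bW_{kj}(x,b)\chi_j(h(b)).
$$

### A.3 The Regret Bound

**Theorem 6.** *There is a constant $C$, depending only on $d$, with the following property. Let $M,T\ge2$, $\beta\in(0,1)$, and $L=\log^3(n)\log(n/\beta)$. Against any adversary, with probability at least $1-\beta$, Algorithm 1 satisfies*

$$
R_T(S)\le CBT\Big(\frac{SL}{MT}\Big)^{\nu/d}+C(S+\log n)\log(n/\beta)
$$

*simultaneously for all $1\le S\le T$ and all $\nu\in(0,d]$, $B\ge1$ for which $f_1,\dots,f_T$ are $(\nu,B)$-smooth.*

The proof uses four lemmas, proved in Sections A.3.1–A.3.4.

**Lemma 7 (Interpolation survives splitting).** *Let $1\le r\le m$ and $|c_1|,\dots,|c_r|\le1$. If $|u-\sum_{i=1}^rc_iu_i|\le\sigma_{j+3}$, then*

$$
\Big|\psi_j(u)-\sum_ic_i\psi_j(u_i)\Big|\le\kappa\sum_i\chi_j(u_i).
$$

**Lemma 8 (Peeling).** *Suppose the masses in a cell satisfy $q(x)\ge\zeta>0$ and total at most one. Then $|c|\le W$ and, within the cell,*

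$$
\text{(a) }\sum_bW(x,b)\le m,\qquad
\text{(b) }\sum_xq(x)W(x,b)\le4m\,q(b),\qquad
\text{(c) }\sum_b\max_xW(x,b)\le2m\log\frac2\zeta.
$$

**Lemma 9 (The update).** *Let $\omega_1$ be uniform on $I$, and apply $\mathrm{Update}(\omega_t,g_t,D)$ in each round. Suppose $g_t$ and $A_t:I\to[0,4m]$ are determined by the past, $f_t$ and $x_{t,1}$, and that*

$$
|g_t(i,b)|\le Dp_t(b),\qquad \sum_b|g_t(i,b)|\le2A_t(i).
$$

*Put $U_t(i)=\sum_bg_t(i,b)$ and let $\lambda>0$. With probability at least $1-2e^{-\lambda}$, for every $S$ and every sequence $i_1,\dots,i_T$ with at most $S$ segments,*

$$
\sum_t(U_t-\kappa A_t)(i_t)\le\sum_t\langle\omega_t,U_t+2\kappa A_t\rangle+\frac{2\lambda+2S\log(4n|I|)}\eta.
$$

**Lemma 10 (Gain from the second worker).** *With probability at least $1-e^{-\lambda}$,*

$$
\sum_t\langle q_t,h_t+3\delta|h_t|\rangle\le\sum_th_t(x_{t,2})_++40\lambda,
$$

*where $q_t$ is the mixture $q$ in round $t$.*

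*Proof of Theorem 6.*

**Step 1: the high-probability event.** We check the hypotheses of Lemma 9 for each learner. No smoothness is used in this step.

By (2), $q_k\ge\zeta:=1/(n|G|)$ in every round. By (3) and $|c|\le W$,

$$
|g_k(x,b)|\le2\sum_jW_{kj}(x,b)\chi_j(h(b))\le2\rho^2\sum_j\sigma_j\max_{x'}W_{kj}(x',b). \tag{5}
$$

The first inequality gives $\sum_b|g_k(x,b)|\le2A_k(x)$. Lemma 8(a) gives

$$
A_k(x)\le m\sum_{j\ge0}\min\{1,\sigma_{j-2}\}\le4m.
$$

Partition $(k,j)$ has at most $2^{d+k}/\sigma_j$ cells. By Lemma 8(c), the normalising constant of $\xi_k$ is at most $(J+1)2^{d+k}\cdot2m\log(2/\zeta)$. Since $\xi_k\le3Kp$, inequality (5) gives $|g_k(x,b)|\le D_kp(b)$.

For the master, take $A_\star(k)=\langle q_k,|h|\rangle\le1$. Then $\sum_b|g_\star(k,b)|\le2A_\star(k)$ and $|g_\star(k,b)|\le2q_k(b)\le6Kp(b)$.

Set $\lambda=\log((2K+3)/\beta)$. With probability at least $1-\beta$, the conclusion of Lemma 9 holds for all $K$ learners and the master, and the conclusion of Lemma 10 holds. The rest of the argument is deterministic on this event.

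**Step 2: choosing a learner.** Fix $S,\nu,B$ as in the theorem, and put

$$
\theta=\frac{SL}{MT},\qquad \varepsilon=(m+1)\rho^3B\,\theta^{\nu/d}.
$$

If $\varepsilon>1$, the claim follows from $R_T(S)\le T$. Otherwise $1/n\le\theta\le\varepsilon\le1$. We may then choose $k\in\{0,\dots,K-1\}$ with

$$
\varepsilon/\theta\le2^k\le2\varepsilon/\theta.
$$

Let $j_0$ be the largest index with $\sigma_{j_0}\ge\varepsilon$. Then $0\le j_0\le J$ and $\sigma_{j_0}<\rho\varepsilon$.

For $0\le j\le j_0$, the cubes of partition $(k,j)$ have side $w\le(\sigma_j\theta/\varepsilon)^{1/d}$. Since $\sigma_j/\varepsilon\ge1$ and $\nu\le d$,

$$
(m+1)Bw^\nu\le(m+1)B\,\frac{\sigma_j}\varepsilon\,\theta^{\nu/d}=\sigma_{j+3}. \tag{6}
$$

**Step 3: the bias of its estimator.** Fix a round, a point $x\in G$, and $j\le j_0$. On the cube of $x$, the function $h$ is within $Bw^\nu$ of a polynomial of degree at most $d$. The coefficients $c_s$ reproduce that polynomial exactly. By (6), for every $s<\tau(x)$,

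$$
\Big|h(x)-\sum_{b\in E(s)}c_s(x,b)h(b)\Big|\le\sigma_{j+3}.
$$

Apply Lemma 7 and average over $s\in[\tau(x)/2,\tau(x))$ to obtain

$$
\Big|\psi_j(h(x))-\sum_bc_{kj}(x,b)\psi_j(h(b))\Big|\le\kappa\sum_bW_{kj}(x,b)\chi_j(h(b)).
$$

For the remaining indices, (3) and Lemma 8(a) give

$$
\sum_{j>j_0}\sum_b|c_{kj}(x,b)\psi_j(h(b))|\le m\sum_{j>j_0}\sigma_{j-1}\le2m\sigma_{j_0}.
$$

Combining these bounds with (4) yields $|U_k(x)-2\kappa A_k(x)-h(x)|\le\kappa A_k(x)+3m\rho\varepsilon$. Hence, pointwise on $G$,

$$
U_k-\kappa A_k\ge h-3m\rho\varepsilon,\qquad
U_k+2\kappa A_k\le h+5\kappa A_k+3m\rho\varepsilon. \tag{7}
$$

Lemma 8(b) and (3) give

$$
5\kappa\langle q_k,A_k\rangle\le20m\kappa\sum_bq_k(b)\sum_j\chi_j(h(b))\le\delta\langle q_k,|h|\rangle. \tag{8}
$$

No factor of $J$ appears in (8), because the nodes at every magnitude are dominated by the same distribution $q_k$.

**Step 4: combining the bounds.** Let $z_1,\dots,z_T\in G$ have at most $S$ segments. Let $P_k$ denote the last term of Lemma 9 for learner $k$. Let $P_\star$ denote that term for the master, with one segment. Then

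$$
\begin{aligned}
\sum_th_t(z_t)
&\overset{(a)}\le\sum_t\langle q_{t,k},h_t+\delta|h_t|\rangle+6m\rho\varepsilon T+P_k\\
&\overset{(b)}\le\sum_t\langle q_t,h_t+3\delta|h_t|\rangle+6m\rho\varepsilon T+P_k+P_\star\\
&\overset{(c)}\le\sum_th_t(x_{t,2})_++6m\rho\varepsilon T+P_k+P_\star+40\lambda.
\end{aligned}
$$

Here (a) is Lemma 9 together with (7) and (8). Step (b) is Lemma 9 for the master and the constant sequence $k$, using $2\kappa\le\delta$. Step (c) is Lemma 10.

The regret against $z_t$ in round $t$ is at most $h_t(z_t)-h_t(x_{t,2})_+$. Since $D_k\lesssim2^k\log^3n$ and $2^k\le2\varepsilon/\theta$,

$$
P_k\lesssim S\log(n/\beta)+\frac{SL\,2^k}M\le S\log(n/\beta)+2\varepsilon T.
$$

Also $P_\star+40\lambda\lesssim\log(n)\log(n/\beta)$. This proves the bound for comparators in $G$.

Finally, any $z\in\mathcal X$ shares a cube of side $1/n$ with some $z'\in G$ satisfying $\|z-z'\|_\infty\le n^{-2}$. On that cube, $f_t$ is within $Bn^{-\nu}$ of a polynomial bounded by $1+Bn^{-\nu}$. By scaling and equivalence of norms on polynomials of degree at most $d$, this polynomial has Lipschitz constant $\lesssim n(1+Bn^{-\nu})$. Therefore

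$$
|f_t(z)-f_t(z')|\lesssim Bn^{-\nu}+1/n\lesssim\varepsilon.
$$

Rounding a comparator to $G$ thus costs $O(\varepsilon T)$, and it creates no new segments. ∎

#### A.3.1 Proof of Lemma 7

Let $v=\max_i|u_i|$. There are three cases.

If $v<\sigma_{j+2}$, then $|u|\le(m+1)\sigma_{j+2}\le\sigma_{j+1}$. Every term on the left vanishes.

If $v>\sigma_{j-2}$, then by (3) the left side is at most $(m+1)\sigma_{j-1}\le\kappa\sigma_{j-2}=\kappa\chi_j(v)$.

Otherwise $\chi_j(v)=v$. Put $\alpha=\psi_j(v)/v\in[0,1]$. The ratio $\psi_j(y)/y$ is $(1/\log\rho)$-Lipschitz in $\log|y|$, so

$$
|\psi_j(y)-\alpha y|\le\frac{|y|\,\big|\log(|y|/v)\big|}{\log\rho},
$$

with the right side read as zero at $y=0$. For $y=u_i$, this is at most $v/\log\rho$.

We also have $|u-\sum_ic_iu_i|\le\sigma_{j+3}\le v/\rho$, and so $|u|\le(m+1)v$. For $y=u$, the bound is therefore at most $(m+1)\log(m+1)\,v/\log\rho$. It follows that

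$$
\begin{aligned}
\Big|\psi_j(u)-\sum_ic_i\psi_j(u_i)\Big|
&\le|\psi_j(u)-\alpha u|+\Big|u-\sum_ic_iu_i\Big|+\sum_i|\alpha u_i-\psi_j(u_i)|\\
&\le\frac{(m+1)\log(m+1)+1+m}{\log\rho}\,v
\le\frac{(m+1)^2}{\log\rho}\,v=\kappa v.
\end{aligned}
$$

In each case, $\chi_j(v)\le\sum_i\chi_j(u_i)$ completes the proof. ∎

#### A.3.2 Proof of Lemma 8

The spanners exist by Lemma 4, since $\phi$ includes the constant monomial. Each stage exhausts a point, so the process ends. Set $E(s)=\emptyset$ afterwards. Until the end, mass is removed at a total rate between $1$ and $m$. Hence

$$
\int_0^\infty\mathbf 1\{b\in E(s)\}ds=q(b),\qquad
\zeta\le\tau(x)\le1,\qquad
\sum_{x:\tau(x)\le s}q(x)\le ms. \tag{9}
$$

The bound $|c|\le W$ and part (a) follow directly from (1).

For (b), exchange the sum and the integral, and use (9):

$$
\begin{aligned}
\sum_xq(x)W(x,b)
&=\int_0^\infty\mathbf 1\{b\in E(s)\}\sum_{x:\,s<\tau(x)\le2s}\frac{2q(x)}{\tau(x)}\,ds\\
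&\le\int_0^\infty\mathbf 1\{b\in E(s)\}\,\frac2s\cdot2ms\,ds=4m\,q(b).
\end{aligned}
$$

For (c), the range of integration in (1) lies in $[\zeta/2,1]$, and $2/\tau(x)\le2/s$ on that range. Thus, for every $x$,

$$
W(x,b)\le\int_{\zeta/2}^1\frac2s\,\mathbf 1\{b\in E(s)\}\,ds.
$$

Sum over $b$ and use $|E(s)|\le m$. ∎

#### A.3.3 Proof of Lemma 9

Let $\mathbb E_t$ condition on the past, $f_t$ and $x_{t,1}$. Fix $i$ and either sign. The variables

$$
Y_r=\pm\frac{\eta\,g_t(i,x_{t,r})}{(M-1)p_t(x_{t,r})},\qquad r=2,\dots,M,
$$

are conditionally independent and satisfy $|Y_r|\le\kappa/2$. Therefore

$$
\mathbb E_te^{Y_r}\le1+\mathbb E_tY_r+\frac\kappa2\mathbb E_t|Y_r|
\le1+\frac{\pm\eta U_t(i)+\eta\kappa A_t(i)}{M-1}.
$$

Multiplying over $r$ gives

$$
\mathbb E_te^{\pm\eta\hat U_t(i)}\le e^{\pm\eta U_t(i)+\eta\kappa A_t(i)}. \tag{10}
$$

Let $z=\eta(U_t+\kappa A_t)(i)$. Then $|z|\le3\eta A_t(i)\le1$ and $z^2\le36m\eta^2A_t(i)\le\eta\kappa A_t(i)$. With $Z_t=\langle\omega_t,e^{\eta\hat U_t}\rangle$, inequality (10) now gives

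$$
\mathbb E_tZ_t\le1+\eta\langle\omega_t,U_t+2\kappa A_t\rangle\le e^{\eta\langle\omega_t,U_t+2\kappa A_t\rangle}. \tag{11}
$$

Let $\pi$ be the law of a Markov chain on $I$ that starts uniformly and, at each step, is redrawn uniformly with probability $1/n$. Rule (2) is the forward recursion for this chain. By induction,

$$
\prod_tZ_t=\sum_{i_{1:T}}\pi(i_{1:T})\,e^{\eta\sum_t\hat U_t(i_t)}.
$$

By (10), (11) and the tower rule, each of the following has expectation at most one:

$$
\sum_{i_{1:T}}\pi(i_{1:T})\,e^{\eta\sum_t(U_t-\kappa A_t-\hat U_t)(i_t)},\qquad
\sum_{i_{1:T}}\pi(i_{1:T})\,e^{\eta\sum_t[\hat U_t(i_t)-\langle\omega_t,U_t+2\kappa A_t\rangle]}.
$$

By Markov's inequality, both are at most $e^\lambda$ with probability at least $1-2e^{-\lambda}$. A sequence with at most $S$ segments has

$$
\pi(i_{1:T})\ge(n|I|)^{-S}(1-1/n)^T\ge(4n|I|)^{-S}.
$$

Keep only its term in each sum, and multiply the two inequalities. The terms $\hat U_t$ cancel. Taking logarithms proves the claim. ∎

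#### A.3.4 Proof of Lemma 10

Condition on the past and on $f_t$. For independent $a,b\sim q_t$, let $\Delta=\mathbb E|f_t(a)-f_t(b)|$. Let $\gamma=\mathbb E\,h_t(x_{t,2})_+$.

Since $x_{t,1}\sim q_t$, we have $\mathbb E\langle q_t,h_t\rangle=0$ and $\mathbb E\langle q_t,|h_t|\rangle=\Delta$. Symmetry of $(a,b)$ and the bound $p_t\ge q_t/3$ give $\gamma\ge\Delta/6$.

Put $Y_t=\langle q_t,h_t+3\delta|h_t|\rangle-h_t(x_{t,2})_+$. Then $|Y_t|\le3$ and $Y_t^2\le3\langle q_t,|h_t|\rangle+2h_t(x_{t,2})_+$. Consequently,

$$
\mathbb EY_t=3\delta\Delta-\gamma\le-\gamma/2,\qquad \mathbb EY_t^2\le3\Delta+2\gamma\le20\gamma.
$$

It follows that $\mathbb Ee^{Y_t/40}\le1-\gamma/80+20\gamma/1600=1$. Apply the tower rule and Markov's inequality to $e^{\sum_tY_t/40}$. ∎

## B Proofs of the Lower Bounds

Both arguments use the standard hidden-bump construction [6, 15, 21].

### B.1 Bump Functions

Fix an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$ with maximum one and compact support in $(0,1)^d$. For an integer $s\ge1$, divide $\mathcal X$ into $s^d$ equal cubes. For the cube with lower corner $z$, put $\varphi_z(x)=\varphi(s(x-z))$.

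There is $c_0\in(0,1/4]$, depending only on $d$, such that $\varepsilon\varphi_z$ is $(\nu,B)$-smooth whenever $0\le\varepsilon\le c_0Bs^{-\nu}$. To see this on a cube of side $w\ge1/s$, use the zero polynomial. When $w<1/s$, Taylor's theorem gives an error $\lesssim\varepsilon(sw)^{d+1}\le\varepsilon(sw)^\nu$.

By scaling, the Hölder norm of order $\nu$ and the Sobolev norm of order $\nu+d/2$ of $\varphi_z$ are both $O(s^\nu)$. The latter bounds the Matérn RKHS norm up to a constant. Constant functions on $\mathcal X$ have finite norm in both spaces. After multiplication by a constant, the constructions below therefore also lie in the Hölder and Matérn unit balls.

### B.2 Any Number of Workers

**Theorem 11.** *For all $M\ge1$, $1\le S\le T$, $0<\nu\le d$, $B\ge1$ and every algorithm, some deterministic sequence of $(\nu,B)$-smooth functions satisfies*

$$
\mathbb ER_T(S)\gtrsim T\min\Big\{1,\ B\Big(\frac S{MT}\Big)^{\nu/d}\Big\}.
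$$

*For $S=1$, the sequence is constant.*

*Proof.* Let $T_0=\lfloor T/S\rfloor$, $s=\lceil(2MT_0)^{1/d}\rceil$ and $\varepsilon=\min\{1,c_0Bs^{-\nu}\}$. Form $S$ blocks of $T_0$ rounds. For each block, choose a cube $z$ uniformly and independently, and use $\varepsilon\varphi_z$ throughout the block. Use the zero function in any remaining rounds. The comparator sits at the peak of each bump, so every round has nonnegative regret.

Fix a block, the history before it, and the algorithm's internal randomness. If all its observations in the block were zero, the algorithm would enter the interiors of at most $MT_0\le s^d/2$ cubes. With probability at least $1/2$, the chosen cube is not among them. In that case all observations are indeed zero, and the block has regret $\varepsilon T_0$.

The expected regret is therefore at least $ST_0\varepsilon/2\ge T\varepsilon/4$, and some choice of cubes attains this. Finally, $s\le2(2MT/S)^{1/d}$. ∎

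### B.3 A Single Worker

**Theorem 12.** *For $M=1$, $0<\nu\le d$ and every algorithm, some deterministic sequence of $(\nu,1)$-smooth functions satisfies*

$$
\mathbb ER_T(1)\gtrsim T\,(T\log T)^{-\nu/(2\nu+d)}.
$$

*Proof.* Set

$$
v=\frac1{32\log(2T^2)},\qquad s=\big\lceil(T/v)^{1/(2\nu+d)}\big\rceil+3,\qquad \varepsilon=c_0s^{-\nu}.
$$

First consider $f_t=Y_t+\varepsilon\varphi_z$, with independent offsets $Y_t\sim\mathcal N(1/2,v)$. Extend the algorithm arbitrarily to observations outside $[0,1]$. Let $P_z$ be the law of the interaction, $P_0$ the law without a bump, and $N_z$ the number of evaluations in the interior of cube $z$.

The chain rule gives $\mathrm{KL}(P_0\|P_z)\le\varepsilon^2\mathbb E_0N_z/(2v)$. By Pinsker's and Jensen's inequalities,

$$
\frac1{s^d}\sum_z\mathbb E_zN_z\le\frac T{s^d}+T\sqrt{\frac{T\varepsilon^2}{4vs^d}}\le\frac T4+\frac{c_0T}2\le\frac{3T}8.
$$

Now clip each offset to $[1/4,3/4]$. The functions then take values in $[0,1]$ and are $(\nu,1)$-smooth. Some offset changes with probability at most $2Te^{-1/(32v)}=1/T$. Clipping therefore increases $\mathbb E_zN_z$ by at most one.

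Each round outside the chosen cube costs $\varepsilon$. The average regret is at least $\varepsilon(5T/8-1)\ge\varepsilon T/8$, and some choice of cube and offsets attains it. Finally, $s\le5(T/v)^{1/(2\nu+d)}$. ∎

### B.4 Putting the Bounds Together

Theorem 1 is Theorem 6 with logarithms suppressed. Theorem 2 combines Theorems 11 and 12.

For Corollary 3, normalise the kernel to equal one on the diagonal. Functions in its unit ball then satisfy $|f|\le1$. Run Algorithm 1 on $(1+f_t)/2$. Lemma 5 and Theorem 6, with $M=2$, $S=1$ and $\beta=1/T$, give

$$
\mathbb ER_T(1)\lesssim T\Big(\frac{\log^4T}T\Big)^{\min\{\nu/d,\,1\}}+\log^2T,
$$

where the exponent is one for the SE kernel. For Matérn kernels with $\nu\le d$, Theorem 11 and the norm bounds of Section B.1 give the lower bound $T^{1-\nu/d}$. ∎
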